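# Centering and Sandwiching: A Shorter Analysis of Adaptive Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the regret bound of Steinhardt & Liang (2014) for adaptive optimistic exponentiated gradient, with the same algorithm and constants. Once the learner's loss is subtracted from both the losses and the hints, the scalar inequalities $e^{x-x^2}\le 1+x\le e^x$ show in one line that the total weight never increases. The regret bound follows at once. The same line proves the matrix theorem, for which we obtain trace versions of both inequalities by comparing two finite sums term by term. The proof needs no regularizers, Fenchel conjugates, or Golden–Thompson inequality. For the variance bound, one telescoping identity replaces vector-valued Follow-the-Regularized-Leader.

## 1. Introduction

Exponentiated gradient (EG) competes with the best of $n$ experts by weighting each one exponentially in its past losses. Steinhardt & Liang (2014), henceforth SL, modify EG in two ways: the learner acts on a hint $m_t$ for the coming loss vector $z_t$, and it penalizes experts whose hints were wrong. Their main result is that, with step size $\eta$, the regret against every expert $i$ satisfies

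$$\mathrm{Regret}\le \frac{\log n}{\eta}+\eta\sum_{t=1}^T (z_{t,i}-m_{t,i})^2. \tag{1}$$

The choice $m_t=z_{t-1}$ gives a bound in terms of the path length of the best expert, which Kale (2012) had asked for. SL prove (1) for vectors (SL Proposition 3.3) and then in its most general form, for matrices (SL Proposition 4.1).

Their proof has several layers. A theorem on mirror descent with changing regularizers is specialized to linear corrections, the conjugate of the entropy is computed, and the hypothesis of the theorem is checked for that conjugate. For matrices, the check rests on the Golden–Thompson inequality.

How much of this does (1) require? We show that a symmetry of the algorithm and the two inequalities $e^{x-x^2}\le 1+x\le e^x$ are enough. The left inequality pays for the loss and the right one pays for the hint. Both carry over to traces, using only the spectral theorem and one further scalar inequality.

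Our contributions are:

- A proof of (1) whose only estimates are these two inequalities, applied to each expert separately (Sections 2 and 3).
- A proof of the matrix theorem that quotes no trace inequality (Section 4).
- A direct derivation of the variance bound, with a smaller additive constant (Proposition 4.4).

**Related work.** The inequality $e^{x-x^2}\le 1+x$ underlies the Prod algorithm of Cesa-Bianchi et al. (2007), and SL use it too. Gaillard et al. (2014) control the total weight by measuring losses relative to the learner's.

The closest earlier argument is that of Wei et al. (2016, Appendix E). With a single fixed step size, their potential calculation is our display (5). They apply it to a different algorithm, whose hints estimate the instantaneous regret and are found by a fixed-point search, and their bound involves the learner's own losses. Chen et al. (2021), following Wei & Luo (2018), observe that a hint may be shifted by a constant not yet known to the learner. They obtain bounds of type (1) by a mirror descent analysis. Our vector proof combines these known ideas. What it adds is that one common shift of losses and hints makes the calculation of Wei et al. yield exactly SL's theorem.

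For matrices, second-order bounds are customarily derived from Golden–Thompson (Hazan et al., 2012; SL; recently Sakaue, 2026). That inequality has a substantial proof of its own; see Forrester & Thompson (2014) for the classical arguments and Kumar & Meka (2026) for a new one. Our substitute, Lemma 4.2, inserts a scalar inequality of Delyon (2009) into the textbook proof of Klein's inequality (see Carlen, 2010). It is a quadratic variational bound on relative entropy, of the kind studied by Kosaki (1986) and Brown et al. (2021). Its scalar case is equivalent to the classical estimate behind Pinsker's inequality, which Schmitt (2026) lifts to matrices by other means. We therefore claim no novelty for the inequality itself. To our knowledge, its use to remove Golden–Thompson from this regret bound, at no cost in constants or step size, is new.

## 2. A Sandwich and a Shift

We begin with vectors. In round $t=1,\dots,T$ the learner receives a hint $m_t\in\mathbb R^n$, selects $w_t$ in the probability simplex $\Delta_n$, and then sees the losses $z_t\in\mathbb R^n$. Its regret against $u\in\Delta_n$ is

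$$\mathrm{Regret}(u)\stackrel{\rm def}{=}\sum_{t=1}^T (w_t-u)^\top z_t .$$

We analyze SL's algorithm without modification.

> **Algorithm 1** Adaptive Exponentiated Gradient (Steinhardt & Liang, 2014)
>
> Start from $\beta_1=0$. In round $t$:
>
> 1. Play $w_{t,i}\propto\exp(\beta_{t,i}-\eta m_{t,i})$.
> 2. Set $\beta_{t+1,i}=\beta_{t,i}-\eta z_{t,i}-\eta^2(z_{t,i}-m_{t,i})^2$.

**The sandwich.** We use the inequalities

$$e^{x-x^2}\le 1+x\quad(x\ge-\tfrac12),\qquad\qquad 1+y\le e^y\quad(y\in\mathbb R). \tag{2}$$

The first holds because $(1+x)e^{x^2-x}$ has derivative $x(1+2x)e^{x^2-x}$, so its minimum on $[-\frac12,\infty)$ is the value $1$ at $x=0$.

**The shift.** Fix a completed run of the algorithm. For each $t$, subtract a number $c_t$ from every coordinate of both $z_t$ and $m_t$. The differences $z_t-m_t$ do not change, so each $\beta_t-\eta m_t$ moves by a multiple of the all-ones vector. Hence no $w_t$ changes. The regret does not change either, since $w_t$ and $u$ both sum to $1$. Taking $c_t=w_t^\top z_t$, we obtain a run with the same predictions, hint errors and regret, in which

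$$w_t^\top z_t=0\quad\text{for all }t. \tag{3}$$

The shift is made only in the analysis, so the learner need not know $c_t$.

## 3. Optimistic Learning Without Regularizers

We state the hypothesis in terms of $z_t-m_t$, so that the shift preserves it. It holds under SL's assumptions $\|z_t\|_\infty\le1$, $\|m_t\|_\infty\le1$ and $0<\eta\le\frac14$.

**Theorem 3.1** (SL Proposition 3.3). *Let $\eta>0$, and suppose $\eta(z_{t,i}-m_{t,i})\le\frac12$ for all $t$ and $i$. Then for every $u\in\Delta_n$, Algorithm 1 satisfies*

$$\mathrm{Regret}(u)\le\frac{\log n}{\eta}+\eta\sum_{i=1}^n u_i\sum_{t=1}^T(z_{t,i}-m_{t,i})^2. \tag{4}$$

*Proof.* By the shift, assume (3). Fix $t$, and put $q_i=e^{\beta_{t,i}-\eta m_{t,i}}$ and $x_i=\eta(m_{t,i}-z_{t,i})\ge-\frac12$. Since $q$ is proportional to $w_t$, we have $q^\top z_t=0$. By (2),

$$\sum_i e^{\beta_{t+1,i}}=\sum_i q_ie^{x_i-x_i^2}\le\sum_i q_i(1+x_i)=\sum_i q_i(1+\eta m_{t,i})\le\sum_i e^{\beta_{t,i}}. \tag{5}$$

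The total weight starts at $n$, so every coordinate of $\beta_{T+1}$ is at most $\log n$. Summing the updates and using (3) again,

$$\log n\ge u^\top\beta_{T+1}=\eta\,\mathrm{Regret}(u)-\eta^2\sum_i u_i\sum_t(z_{t,i}-m_{t,i})^2.\qquad\square$$

**Path-length bound.** Take $m_t=z_{t-1}$ with $z_0=0$, and let $u$ be the point mass on the best expert $i^*$. Then (4) is SL's headline bound,

$$\mathrm{Regret}\le\frac{\log n}{\eta}+\eta\sum_{t=1}^T(z_{t,i^*}-z_{t-1,i^*})^2 .$$

**Comparison of proofs.** Table 1 lists what replaces each part of the original argument. Even with the language of duality stripped out, SL's proof uses three estimates per round: the left half of (2), a tangent bound on the logarithm of the total weight, and the convexity of $\beta\mapsto\log\sum_ie^{\beta_i}$. The last two involve all the experts at once. Display (5) uses two estimates, each involving one expert at a time.

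| Task | Steinhardt & Liang (2014) | This paper |
|---|---|---|
| Pass from one round to regret | Changing regularizers, Fenchel duality | A weight is at most the total weight |
| Account for the hint | Convexity of the conjugate | $1+y\le e^y$ |
| Account for normalization | Tangent bound on the logarithm | The shift |
| Handle noncommuting losses | Golden–Thompson, conjugate of von Neumann entropy | Termwise comparison of two sums |
| Bound the variance | FTRL over a cone, matrix Young inequality | One telescoping identity |

*Table 1.* The ingredients of the two analyses. The last two rows refer to Section 4.

## 4. Extension to Matrices

The proof of Theorem 3.1 carries over as soon as (2) is available for traces.

**Setup.** All matrices are real, symmetric and $n\times n$. Given hints $M_t$ and losses $Z_t$, SL's matrix algorithm starts from $B_1=0$ and uses

$$W_t=\frac{e^{B_t-\eta M_t}}{\operatorname{tr}e^{B_t-\eta M_t}},\qquad B_{t+1}=B_t-\eta Z_t-\eta^2(Z_t-M_t)^2. \tag{6}$$

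The regret is $\mathrm{Regret}(U)=\sum_t\operatorname{tr}((W_t-U)Z_t)$. As before, the hypothesis below follows from SL's assumptions $\|Z_t\|_{\rm op}\le1$, $\|M_t\|_{\rm op}\le1$ and $0<\eta\le\frac14$.

**Theorem 4.1** (SL Proposition 4.1). *Let $\eta>0$, and suppose $\eta\|Z_t-M_t\|_{\rm op}\le\frac12$ for all $t$. Then for every $U\succeq0$ of trace $1$, the updates (6) satisfy*

$$\mathrm{Regret}(U)\le\frac{\log n}{\eta}+\eta\sum_{t=1}^T\operatorname{tr}\big(U(Z_t-M_t)^2\big). \tag{7}$$

One lemma supplies both halves of the sandwich.

**Lemma 4.2.** *For all symmetric $A$, $C$ and $K$,*

$$\operatorname{tr}\Big[e^C\big(I+A-C+K-\tfrac16K^2\big)\Big]\le\operatorname{tr}\Big[e^A\big(I+K+\tfrac13K^2\big)\Big]. \tag{8}$$

*Proof.* The function $(1+k+k^2/3)\,e^{k^2/6-k}$ has derivative $(k^3/9)\,e^{k^2/6-k}$, so its minimum is the value $1$ at $k=0$. Hence for all real $a,c,k$,

$$e^c\big(1+a-c+k-\tfrac16k^2\big)\le e^{a+k-k^2/6}\le e^a\big(1+k+\tfrac13k^2\big). \tag{9}$$

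Choose orthonormal eigenbases $Af_i=a_if_i$ and $Cg_j=c_jg_j$, and write $P_{ij}=f_i^\top Pg_j$. For symmetric $P$ and $Q$, taking the trace in one basis and inserting the other between $P$ and $Q$ gives

$$\operatorname{tr}(e^APQ)=\sum_{i,j}e^{a_i}P_{ij}Q_{ij},\qquad\operatorname{tr}(e^CPQ)=\sum_{i,j}e^{c_j}P_{ij}Q_{ij}.$$

In these coordinates $I$ has entries $p_{ij}=f_i^\top g_j$, and $A-C$ has entries $(a_i-c_j)p_{ij}$. So (8) reads

$$\sum_{i,j}e^{c_j}\Big[(1+a_i-c_j)p_{ij}^2+p_{ij}K_{ij}-\tfrac16K_{ij}^2\Big]\le\sum_{i,j}e^{a_i}\Big[p_{ij}^2+p_{ij}K_{ij}+\tfrac13K_{ij}^2\Big].$$

This holds term by term. If $p_{ij}\ne0$, take $k=K_{ij}/p_{ij}$ in (9) and multiply by $p_{ij}^2$. If $p_{ij}=0$, the left term is nonpositive and the right term is nonnegative. $\square$

**Corollary 4.3** (Trace sandwich). *For symmetric $A$, $X$ and $Y$ with $\|X\|_{\rm op}\le\frac12$,*

$$\operatorname{tr}e^{A+X-X^2}\le\operatorname{tr}\big[e^A(I+X)\big],\qquad\operatorname{tr}\big[e^A(I+Y)\big]\le\operatorname{tr}e^{A+Y}. \tag{10}$$

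*Proof.* The second inequality, which is Klein's, is (8) with $K=0$ and with $(A+Y,A)$ in place of $(A,C)$.

For the first, take $C=A+X-X^2$ and $K=X-\frac23X^2$. The matrix $R=2X^2-K^2$ is positive semidefinite, because each eigenvalue $x$ of $X$ satisfies $(1-\frac23x)^2\le\frac{16}9<2$. With these choices, (8) is the middle step of

$$\operatorname{tr}e^C\le\operatorname{tr}\big[e^C(I+\tfrac16R)\big]\le\operatorname{tr}\big[e^A(I+X-\tfrac13R)\big]\le\operatorname{tr}\big[e^A(I+X)\big].\qquad\square$$

*Proof of Theorem 4.1.* Subtracting $\operatorname{tr}(W_tZ_t)I$ from both $Z_t$ and $M_t$ changes neither the predictions, the differences $Z_t-M_t$, nor the regret. So assume $\operatorname{tr}(W_tZ_t)=0$ for all $t$. Put $A=B_t-\eta M_t$ and $X=\eta(M_t-Z_t)$. Then $\operatorname{tr}(e^AZ_t)=0$, and (10) gives

$$\operatorname{tr}e^{B_{t+1}}=\operatorname{tr}e^{A+X-X^2}\le\operatorname{tr}\big[e^A(I+X)\big]=\operatorname{tr}\big[e^A(I+\eta M_t)\big]\le\operatorname{tr}e^{B_t}. \tag{11}$$

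Thus $\operatorname{tr}e^{B_{T+1}}\le n$, so every eigenvalue of $B_{T+1}$ is at most $\log n$. Therefore

$$\log n\ge\operatorname{tr}(UB_{T+1})=\eta\,\mathrm{Regret}(U)-\eta^2\sum_t\operatorname{tr}\big(U(Z_t-M_t)^2\big).\qquad\square$$

**Path-length and variance bounds.** The matrix path-length bound is (7) with $M_t=Z_{t-1}$ and $Z_0=0$. For the variance bound, SL use a running average as the hint and analyze it by Follow-the-Regularized-Leader over the semidefinite cone. The updating formula for sums of squares (Welford, 1962) does the same job, since it does not require commutativity.

**Proposition 4.4.** *Let $\|Z_t\|_{\rm op}\le1$, $M_t=\frac1t\sum_{s<t}Z_s$ and $\bar Z=\frac1T\sum_{t=1}^TZ_t$. Then*

$$\sum_{t=1}^T(Z_t-M_t)^2\preceq2\sum_{t=1}^T(Z_t-\bar Z)^2+2I.$$

*Proof.* Squaring $(t+1)M_{t+1}=tM_t+Z_t$ and rearranging gives

$$\tfrac{t}{t+1}(Z_t-M_t)^2=Z_t^2+tM_t^2-(t+1)M_{t+1}^2.$$

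Sum over $t$, using $M_1=0$ and $M_{T+1}=\frac T{T+1}\bar Z$:

$$\sum_t\tfrac t{t+1}(Z_t-M_t)^2=\sum_tZ_t^2-\tfrac{T^2}{T+1}\bar Z^2=\sum_t(Z_t-\bar Z)^2+\tfrac T{T+1}\bar Z^2. \tag{12}$$

The claim follows because $\frac t{t+1}\ge\frac12$ and $\bar Z^2\preceq I$. $\square$

With these hints and $0<\eta\le\frac14$, Theorem 4.1 yields

$$\mathrm{Regret}(U)\le\frac{\log n}\eta+\eta\Big[2\sum_{t=1}^T\operatorname{tr}\big(U(Z_t-\bar Z)^2\big)+2\Big].$$

This is SL Corollary 4.5 with the additive constant $6$ lowered to $2$. Diagonal matrices give the variance bound for vectors.

## 5. Discussion

The vector and matrix theorems both express one fact: after centering, the total weight does not increase. The hint and the correction are handled by comparing the old and new weights with the same tangent, taken at the point where the learner predicts.

Golden–Thompson can be avoided because the correction is only quadratic. A trace such as $\operatorname{tr}(e^AK^2)$ is a weighted sum of squared entries of $K$, even when rows and columns are indexed by different bases. This lets an inequality that is quadratic in $k$ pass to matrices term by term. The inequality must hold for all real $k$, since the ratios $K_{ij}/p_{ij}$ are unbounded. For that reason we lift (9) rather than the left half of (2), and bring in the bound on $X$ afterwards.

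Like the theorems we reprove, our analysis assumes a fixed step size. Chen et al. (2021) tune the step size in the vector case, at the cost of logarithmic terms in $T$, by giving each expert its own rate. The shift does not preserve the predictions of Algorithm 1 when the rates differ, and we do not know whether their result has an equally short proof.

## Appendix

The main text does not depend on this appendix. Appendix A recovers SL's bounds for unnormalized weights, and Appendix B records their statement about general regularizers.

### A. The Unconstrained Case

Without normalization, the shift is not needed. The next result is SL Proposition D.2, and its diagonal case is SL Proposition D.1.

**Proposition A.1.** *Start from $B_1=-(\log n)I$, update $B_t$ as in (6), and play $W_t=e^{B_t-\eta M_t}$. If $\eta>0$ and $\eta\|Z_t-M_t\|_{\rm op}\le\frac12$ for all $t$, then for every $U\succeq0$,*

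$$\mathrm{Regret}(U)\le\frac{1+(\log n-1)\operatorname{tr}U+\operatorname{tr}(U\log U)}\eta+\eta\sum_{t=1}^T\operatorname{tr}\big(U(Z_t-M_t)^2\big).$$

*Proof.* Keeping the term $\operatorname{tr}(e^AZ_t)$ in (11) gives

$$\operatorname{tr}e^{B_{t+1}}\le\operatorname{tr}e^{B_t}-\eta\operatorname{tr}(W_tZ_t).$$

By continuity we may assume $U\succ0$. Sum over $t$, and apply the second inequality of (10) with $A=\log U$ and $Y=B_{T+1}-\log U$:

$$\eta\sum_t\operatorname{tr}(W_tZ_t)\le1-\operatorname{tr}e^{B_{T+1}}\le1-\operatorname{tr}\big[U(I+B_{T+1}-\log U)\big].$$

Now substitute $B_{T+1}=-(\log n)I-\eta\sum_tZ_t-\eta^2\sum_t(Z_t-M_t)^2$ and divide by $\eta$. $\square$

### B. General Regularizers

SL reach (4) through a conditional statement, SL Theorem 3.1, which our proof bypasses. We include it for completeness. The argument is theirs, and we claim no simplification of it.

Let $\psi_t^*$ be the Fenchel conjugate of a convex function $\psi_t$. Set $\theta_t=-\eta\sum_{s<t}z_s$ and $w_t=\nabla\psi_t^*(\theta_t-\eta m_t)$. Their hypothesis is the first inequality in

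$$\psi_{t+1}^*(\theta_{t+1})+\eta w_t^\top z_t\le\psi_t^*(\theta_t-\eta m_t)+\eta w_t^\top m_t\le\psi_t^*(\theta_t),$$

and the second is the convexity of $\psi_t^*$. Summing over $t$ and using $\psi_{T+1}^*(\theta_{T+1})\ge u^\top\theta_{T+1}-\psi_{T+1}(u)$ gives their conclusion,

$$\mathrm{Regret}(u)\le\frac{\psi_1^*(\theta_1)+\psi_{T+1}(u)}{\eta}.$$
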